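# State-Based Classical Shadows from a Two-Bit Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-based classical shadows (Brakerski, Magrafta and Solomon, 2025) are obtained by measuring an unknown state in the Bell basis together with a random auxiliary state. Their accuracy is guaranteed in three settings: the auxiliary state may come from a relative approximate 3-design, from an additive one or, for efficient observables, from a pseudo-design.

We prove all three guarantees by one short argument. Three copies of the auxiliary state yield two classical bits, and the bias and variance of the estimator are controlled by the first bit, the AND and the OR. Each notion of design says directly that these events have nearly their Haar probabilities. Apart from Chebyshev's inequality, the only result we import is the textbook formula for the moments of a Haar random state. The constants match or improve the original ones, and the argument also covers a computational version of relative designs.

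## 1 Introduction

A full description of an $n$-qubit state $\rho$ is exponentially long, but one often needs only a few values $\mathrm{Tr}(O\rho)$. The *classical shadows* of Huang, Kueng and Preskill [HKP20] turn each copy of $\rho$ into a classical snapshot $\hat\rho$, before the observable $O$ is chosen. If the measurement basis comes from a unitary 3-design, then $\mathrm{Tr}(O\hat\rho)$ is unbiased and has variance at most $3\,\mathrm{Tr}(O_0^2)$, where $O_0$ is the traceless part of $O$. Schuster, Haferkamp and Huang [SHH24] extended this to unitary designs with relative error, which they construct in logarithmic depth.

Brakerski, Magrafta and Solomon [BMS25] replaced the random unitary by a random auxiliary *state*. Their main result consists of three accuracy guarantees, for relative designs, additive designs and pseudo-designs. Their analysis expands the bias and variance in the second and third moment operators of the ensemble, summed over Pauli shifts, and takes the Haar term from [HKP20]. The error terms are then bounded in two different ways. For relative designs they use operator inequalities and Hölder's inequality, following [SHH24]. For the other two notions they compute the acceptance probabilities of two distinguishers and match these with the expansions.

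Later work has studied particular ensembles with exactly unbiased estimators. Wang and Zhu [WZ26] treat the Bell measurement with one fixed auxiliary state, and Cho, Oh and Kim [COK26] treat two-layer Clifford circuits. We know of no proof of the three guarantees other than the original.

### 1.1 Our Results: One Proof for Three Guarantees

We reprove Theorems 3.1–3.3 of [BMS25], for the same procedure and under the same hypotheses.

Rescale $O$ so that $0\preceq O\preceq I$. The estimator is an affine function of $y=\langle\psi|O|\psi\rangle\in[0,1]$, where $\psi$ is the pure state recorded in the snapshot. Each spare copy of the auxiliary state lets us toss a coin that shows 1 with probability $y$. For two such coins, the first coin, the AND and the OR equal 1 with probabilities $y$, $y^2$ and $2y-y^2$. The first of these controls the bias. The other two control the variance, because for $\tau\in[0,1]$

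$$
(y-\tau)^2=\tau^2+(1-\tau)\underbrace{y^2}_{\text{AND}}-\ \tau\underbrace{(2y-y^2)}_{\text{OR}} . \tag{1}
$$

Thus all we need from the ensemble is that three events have about the same probability as under the Haar measure.

This removes the moment-operator expansions, the computation of acceptance probabilities as traces, and the separate treatment of relative designs. The distribution of the Bell outcomes is needed only for a Haar random auxiliary state, and we include that calculation in full. Since the weights $1-\tau$ and $\tau$ in (1) sum to one, the variance constants $3$ and $6$ in the additive and computational theorems also improve to $2$ and $4$.

The idea of measuring the conjugate observable on spare copies belongs to [BMS25], and the Haar calculation is that of [HKP20]. What we add is the reduction to two bits, the use of (1), and the observation that the resulting test can carry the whole analysis, including the relative case. Rounding by a random threshold is folklore. So is reading a design condition as a bound on tests (see e.g. [BY26, Proposition 2.8] for unitaries). We combine multiplicative and additive error in the manner of approximate differential privacy [DKM+06].

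**The Computational Setting.** Our test only compares measurement outcomes with fixed thresholds, so it needs no arithmetic on real numbers. Moreover, the relative guarantee now passes through an efficient test, so it holds under a computational form of relative error (Remark 1). Finding such a version was suggested in [BMS25]. We do not construct new ensembles with this property.

## 2 Preliminaries

### 2.1 General Quantum Notations

Throughout, $d=2^n$, and $*$ denotes entrywise complex conjugation in the standard basis. For $x,z\in\{0,1\}^n$, $X^x$ and $Z^z$ are the corresponding tensor products of Pauli matrices. The size of a circuit is its number of gates. As in [BMS25], the gate set is fixed and closed under conjugation. We take it to contain $H$, $X$, CNOT and Toffoli.

### 2.2 Haar Measure

The Haar measure $\mu$ on unit vectors of $\mathbb C^d$ is invariant under unitaries and under conjugation. Let $W_\pi$ permute $k$ tensor factors according to $\pi\in S_k$.

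**Proposition 2.1** (see e.g. [Har13, Proposition 6]).

$$
\int|\phi\rangle\langle\phi|^{\otimes k}\,d\mu(\phi)=\frac{\sum_{\pi\in S_k}W_\pi}{d(d+1)\cdots(d+k-1)} .
$$

### 2.3 Observables

An observable is a Hermitian matrix, with spectral decomposition $O=\sum_\alpha\alpha\Pi_\alpha$ and traceless part $O_0=O-\mathrm{Tr}(O)I/d$. It has *complexity* $t$ if some circuit of size $t$, on any input $\sigma$, outputs $\alpha$ (in binary) with probability $\mathrm{Tr}(\Pi_\alpha\sigma)$. Conjugating every gate shows that $O^*$ then has complexity $t$ as well.

### 2.4 Approximate State Designs

Let $\mathcal S$ be a distribution over $n$-qubit pure states, and put $M_{\mathcal S}=\mathbb E_{\zeta\leftarrow\mathcal S}\,|\zeta\rangle\langle\zeta|^{\otimes3}$. A *test* is a quantum algorithm, possibly with quantum advice, that receives $|\zeta\rangle^{\otimes 3}$ and outputs a bit. Write $p_{\mathcal S}$ for the probability that it outputs 1 when $\zeta\leftarrow\mathcal S$.

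**Definition 2.2** (Designs [BMS25]). The distribution $\mathcal S$ is

- a *relative $\epsilon$-approximate state 3-design* if $(1-\epsilon)M_\mu\preceq M_{\mathcal S}\preceq(1+\epsilon)M_\mu$;
- an *additive $\epsilon$-approximate state 3-design* if $\|M_{\mathcal S}-M_\mu\|_1\le\epsilon$;
- a *$(T,\epsilon)$-state 3-pseudo-design* if $|p_{\mathcal S}-p_\mu|\le\epsilon$ for every test of size at most $T$.

In [BMS25] a pseudo-design also comes with an efficient generator, which the proof does not need.

**Definition 2.3** (Fooling a Test). For $\epsilon,\eta\ge0$, we say that $\mathcal S$ *$(\epsilon,\eta)$-fools* a test if

$$
|p_{\mathcal S}-p_\mu|\le\epsilon\,p_\mu+\eta .
$$

## 3 State-Based Classical Shadows

Figure 1 recalls the procedure of [BMS25].

> **Figure 1: Producing one snapshot of $\rho$.**
>
> 1. Sample $\zeta\leftarrow\mathcal S$ and form $\rho\otimes|\zeta\rangle\langle\zeta|$.
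> 2. *(Bell measurement.)* Apply a CNOT from each qubit of the first register to the matching qubit of the second, and then $H^{\otimes n}$ to the first. Measure both registers, obtaining $z$ from the first and $x$ from the second.
> 3. Set $|\psi\rangle=(X^xZ^z|\zeta\rangle)^*$ and record $\hat\rho=(d+1)|\psi\rangle\langle\psi|-I$.

Split $LK$ independent snapshots into $K$ groups of size $L$, average $\mathrm{Tr}(O\hat\rho)$ within each group, and let $\hat o(L,K)$ be the median of the averages. We say that $\mathcal S$ *estimates $O$ with parameters $(\beta,V)$* if

$$
\Pr\big[\,|\hat o(L,K)-\mathrm{Tr}(O\rho)|\le\gamma+\beta\,\big]\ge1-\delta
$$

for every state $\rho$, all $\gamma,\delta\in(0,1)$, and all positive integers $K\ge2\log(2/\delta)$ and $L\ge34V/\gamma^2$.

**Theorem 3.1** (Relative Designs). *Let $n\ge2$ and $O\succeq0$. Every relative $\epsilon$-approximate state 3-design estimates $O$ with parameters*

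$$
\beta=2\epsilon\,\mathrm{Tr}(O),\qquad V=3\,\mathrm{Tr}(O_0^2)+10\epsilon\,\mathrm{Tr}(O)^2 .
$$

**Theorem 3.2** (Additive Designs). *Let $O$ be any observable. Every additive $\epsilon$-approximate state 3-design estimates $O$ with parameters*

$$
\beta=(d+1)\epsilon\|O\|_\infty,\qquad V=3\,\mathrm{Tr}(O_0^2)+2\epsilon(d+1)^2\|O\|_\infty^2 .
$$

**Theorem 3.3** (Pseudo-Designs). *There is a constant $c$ with the following property. Let $O$ be any observable of complexity $t$, and let $T=c\cdot\max(t,n)$. Every $(T,\epsilon)$-state 3-pseudo-design estimates $O$ with parameters*

$$
\beta=2(d+1)\epsilon\|O\|_\infty,\qquad V=3\,\mathrm{Tr}(O_0^2)+4\epsilon(d+1)^2\|O\|_\infty^2 .
$$

Increasing $V$ only weakens a guarantee, so these statements imply the theorems with the same numbers in [BMS25]. All three are deduced from Theorem 4.2 in Section 4.3.

**Remark 1** (Computational Relative Designs). Let $n\ge2$, and let $O\succeq0$ have complexity $t$. The proof shows that the conclusion of Theorem 3.1 holds as soon as $\mathcal S$ $(\epsilon,0)$-fools all tests of size at most $c\cdot\max(t,n)$. If it only $(\epsilon,\eta)$-fools them, then $\beta$ grows by $\eta(d+1)\|O\|_\infty$ and $V$ grows by $\eta(d+1)^2\|O\|_\infty^2$.

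## 4 Analysis

Fix $\rho$. We write $\mathbb E_{\mathcal S}$ for the expectation over one run of Figure 1, and $\mathbb E_\mu$ for the same expectation with a Haar random auxiliary state.

### 4.1 Haar Random Auxiliary States

**Proposition 4.1** (Haar Snapshots). *For every Hermitian $A$,*

$$
\begin{aligned}
(d+1)\,\mathbb E_\mu\big[\langle\psi|A|\psi\rangle\big]&=\mathrm{Tr}(A)+\mathrm{Tr}(\rho A),\\
(d+1)(d+2)\,\mathbb E_\mu\big[\langle\psi|A|\psi\rangle^2\big]&=\mathrm{Tr}(A)^2+2\,\mathrm{Tr}(A)\mathrm{Tr}(\rho A)+\mathrm{Tr}(A^2)+2\,\mathrm{Tr}(\rho A^2).
\end{aligned}
$$

*Proof.* On a pure input $|v\rangle$, the outcome $(z,x)$ has amplitude

$$
d^{-1/2}\sum_{j\in\{0,1\}^n}(-1)^{z\cdot j}\,v_j\,\zeta_{j\oplus x}=(-1)^{z\cdot x}\,d^{-1/2}\langle\psi|v\rangle .
$$

By linearity, on input $\rho$ it has probability $\langle\psi|\rho|\psi\rangle/d$. For each of the $d^2$ pairs $(z,x)$, the map $\zeta\mapsto\psi$ preserves $\mu$. Hence

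$$
\mathbb E_\mu\big[\langle\psi|A|\psi\rangle^k\big]=d\int\langle\phi|\rho|\phi\rangle\,\langle\phi|A|\phi\rangle^k\,d\mu(\phi)=\frac{\sum_{\pi\in S_{k+1}}\mathrm{Tr}\big(W_\pi(\rho\otimes A^{\otimes k})\big)}{(d+1)\cdots(d+k)},
$$

by Proposition 2.1. Each summand is a product of traces, one for each cycle of $\pi$. Taking $k=1,2$ gives the claim. ∎

### 4.2 The Two-Bit Test

> **Figure 2: The two-bit tests for $(\rho,O)$.**
>
> **Input:** $|\zeta\rangle^{\otimes3}$. **Advice:** $\rho$. **Parameters:** thresholds $u_1,u_2\in\mathbb R$, and one of the three output rules in Step 3.
>
> 1. Perform the Bell measurement of Figure 1 on $\rho$ and the first copy, obtaining $z,x$.
> 2. Apply $X^xZ^z$ to each of the other two copies and measure $O^*$ on each, obtaining $\alpha_1,\alpha_2$. Let $b_i=1$ if $\alpha_i>u_i$, and $b_i=0$ otherwise.
> 3. Output $b_1$, or $b_1\wedge b_2$, or $b_1\vee b_2$.

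**Theorem 4.2** (Single Snapshot). *Let the eigenvalues of $O$ lie in $[m,m+w]$, where $w>0$. Suppose that $\mathcal S$ $(\epsilon,\eta)$-fools every two-bit test for $(\rho,O)$. Then, for $n\ge2$,*

$$
\begin{aligned}
\big|\mathbb E_{\mathcal S}[\mathrm{Tr}(O\hat\rho)]-\mathrm{Tr}(O\rho)\big|&\le2\epsilon\,\mathrm{Tr}(O-mI)+\eta(d+1)w,\\
\mathrm{Var}_{\mathcal S}[\mathrm{Tr}(O\hat\rho)]&\le3\,\mathrm{Tr}(O_0^2)+10\epsilon\,\big(\mathrm{Tr}(O-mI)\big)^2+\eta(d+1)^2w^2 .
\end{aligned}
$$

*For $n=1$ the same holds with $11$ in place of $10$.*

*Proof.* Since $\mathrm{Tr}(\hat\rho)=\mathrm{Tr}(\rho)=1$, replacing $O$ by $(O-mI)/w$ divides both sides of the two inequalities by $w$ and $w^2$ respectively. In the tests it only relabels the thresholds. So assume $m=0$ and $w=1$, and put

$$
s=\mathrm{Tr}(O),\qquad\tau=s/d\in[0,1],\qquad y=\langle\psi|O|\psi\rangle .
$$

Then $\mathrm{Tr}(O\hat\rho)=(d+1)y-s$ and $y-\tau=\langle\psi|O_0|\psi\rangle$.

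*The Haar values.* Apply Proposition 4.1 to $O$ and to $O_0$. Use $\mathrm{Tr}(O^2)\le s^2$, and $\mathrm{Tr}(\rho B)\le\mathrm{Tr}(B)$ for $B\succeq0$. This gives $\mathbb E_\mu[\mathrm{Tr}(O\hat\rho)]=\mathrm{Tr}(O\rho)$ and

$$
\mathbb E_\mu[y]\le\frac{2s}{d+1},\qquad
\mathbb E_\mu[y^2]\le\frac{6s^2}{(d+1)(d+2)},\qquad
\mathbb E_\mu[(y-\tau)^2]\le\frac{3\,\mathrm{Tr}(O_0^2)}{(d+1)^2}. \tag{2}
$$

*The two coins.* Run Figure 2 with $u_1,u_2$ independent and uniform in $[0,1]$. The triple $(\zeta,z,x)$ is distributed as in Figure 1. Given this triple, Step 2 measures $O^*$ on two copies of $|\psi^*\rangle$. So $b_1,b_2$ are conditionally independent, and each equals 1 with probability $\langle\psi^*|O^*|\psi^*\rangle=y$. The three output rules therefore give 1 with conditional probabilities $y$, $y^2$ and $2y-y^2$. Write $\Delta[f]=\mathbb E_{\mathcal S}[f]-\mathbb E_\mu[f]$. Averaging the hypothesis over $u_1,u_2$ yields

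$$
|\Delta[f]|\le\epsilon\,\mathbb E_\mu[f]+\eta\qquad\text{for }f\in\{y,\ y^2,\ 2y-y^2\}. \tag{3}
$$

*Bias.* The bias equals $(d+1)|\Delta[y]|$, which is at most $2\epsilon s+\eta(d+1)$ by (3) and (2).

*Variance.* By (1) and (3),

$$
\Delta[(y-\tau)^2]=(1-\tau)\,\Delta[y^2]-\tau\,\Delta[2y-y^2]\le\epsilon\,\mathbb E_\mu[y^2+2\tau y]+\eta .
$$

Together with (2), this gives

$$
\begin{aligned}
\mathrm{Var}_{\mathcal S}[\mathrm{Tr}(O\hat\rho)]&\le(d+1)^2\,\mathbb E_{\mathcal S}[(y-\tau)^2]\\
&\le3\,\mathrm{Tr}(O_0^2)+\epsilon s^2\Big(\frac{6(d+1)}{d+2}+\frac{4(d+1)}{d}\Big)+\eta(d+1)^2 .
\end{aligned}
$$

The factor multiplying $\epsilon s^2$ equals $10-\frac6{d+2}+\frac4d$. It is at most $10$ for $d\ge4$, and is $10.5$ for $d=2$. ∎

### 4.3 Proof of Main Theorems

*Proof of Theorems 3.1, 3.2 and 3.3.* We may assume $O\ne0$. For every test there is an operator $0\preceq F\preceq I$, independent of $\mathcal S$, with $p_{\mathcal S}=\mathrm{Tr}(FM_{\mathcal S})$.

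- A relative design $(\epsilon,0)$-fools every test, because $F\succeq0$.
- An additive design $(0,\epsilon/2)$-fools every test. Indeed, $M_{\mathcal S}-M_\mu$ is traceless, so its positive and negative parts each have trace at most $\epsilon/2$.
- A pseudo-design $(0,\epsilon)$-fools every two-bit test, for a suitable constant $c$. Such a test consists of $O(n)$ elementary gates, two circuits of size $t$, and two comparisons of an $O(\max(t,n))$-bit number with a fixed threshold. Rounding the threshold down to the precision of that number does not change the result, so each comparison has linear size.[^1]

In the first case apply Theorem 4.2 with $m=0$ and $w=\|O\|_\infty$. In the other two apply it with $m=-\|O\|_\infty$ and $w=2\|O\|_\infty$. There the multiplicative error is zero, so $n=1$ is covered too. In each case $\mathrm{Tr}(O\hat\rho)$ has bias at most $\beta$ and variance at most $V$, for the stated $\beta$ and $V$.

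We finish with the usual median-of-means argument [NY83, JVV86]. By Chebyshev's inequality, each group average is farther than $\gamma$ from $\mathbb E_{\mathcal S}[\mathrm{Tr}(O\hat\rho)]$ with probability at most $V/(L\gamma^2)\le1/34$. If the median is that far, then so are at least $K/2$ of the $K$ independent averages. A union bound over subsets of the groups bounds the probability of this by

$$
2^K\,34^{-K/2}\le e^{-K}\le\delta .
$$

Outside this event, $|\hat o(L,K)-\mathrm{Tr}(O\rho)|\le\gamma+\beta$. ∎

[^1]: The circuit model of [BMS25] also allows real-valued wires and biased coins, and the proof applies there as well. It uses the tests only with uniformly random thresholds, and comparing $\alpha$ with such a threshold amounts to tossing a coin that shows 1 with probability $\frac12+\frac{\alpha}{2\|O\|_\infty}$. This is the coin tossed by their expectation distinguisher.
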